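# Coupling public and private gradients by magnitude polynomially helps non-convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Bu, Wang, Zha and Karypis analyzed non-convex training with a fixed linear combination of public and private gradients. Their bound has the order of the better of its public-only and private-only versions. We give a coupling that polynomially beats the optimal use of either source alone. Private data estimate clipped gradients and gradient differences, and public data occasionally estimate what clipping removed.

Consider $m$ public and $n$ private samples under $\mu$-Gaussian differential privacy, and let $\rho=\sqrt d/(n\mu)$. For smooth losses with bounded gradient variance in high dimension $d$, we obtain population gradient norm
$$\tilde O\big(\min\{m^{-1/3},\ \rho^{1/2},\ (\rho/\sqrt m)^{1/3}\}\big).$$
The third term is the gain from coupling. We prove a matching lower bound for first-order methods that keep all iterates private and use each public sample in one round. For these methods we determine the whole public–private trade-off, for every noise moment $k\ge2$ and every per-sample smoothness constant. We also show that the exact hypotheses of Liu et al. allow these methods no polynomial gain.

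## 1 Introduction

A learner often holds a large sensitive dataset and a small public one from the same population. The public set alone gives a large statistical error. The sensitive set alone, used with differential privacy (DP), gives an error that grows with the dimension. We ask how much can be gained by using both.

One line of work gives negative answers. For Lipschitz convex losses, it is essentially optimal either to discard the private data or to treat all data as private [2, 3].

Another line mixes the two gradients during training. Liu et al. [1] prove a non-convex convergence theorem for a weighted sum of a public gradient and a clipped, noisy private gradient. With unit problem constants, their approximation of their bound after $T$ steps has order $(\sqrt T+1/\rho)^{-1/2}$. Their analysis treats public gradients as independent draws, so for the population loss $T\le m$. Table 1 compares the resulting rate with the single-source rates and with ours.

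**Table 1.** Population gradient norm under bounded variance, up to logarithms. The last row is for high dimension.

| Method | Further hypothesis | Gradient norm |
|---|---|---|
| Linear coupling [1] | symmetric noise | $\min\{m^{-1/4},\rho^{1/2}\}$ |
| Only public [4] | smooth samples | $m^{-1/3}$ |
| Only private [5] | smooth, Lipschitz samples | $n^{-1/3}+\rho^{1/2}$ |
| This paper | smooth samples | $\min\{m^{-1/3},\rho^{1/2},(\rho/\sqrt m)^{1/3}\}$ |

The gain has a simple cause. Large per-sample gradients are expensive to privatize, but smoothness makes them change slowly relative to their size. A few public batches can track them while the private data handle the rest.

We make three contributions.

1. We give a polynomial-time coupled method that achieves a continuous trade-off between $m$ and $n$, without symmetry or Lipschitz assumptions (Theorem 4.3).
2. We show that in high dimension the entire trade-off is optimal up to logarithms, among the methods of Definition 2.1 (Theorem 4.4).
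3. We find the optimal rate of these methods under the hypotheses of [1]. It is the better of the two baselines, so a polynomial gain requires different hypotheses (Theorem 4.7).

## 2 Preliminaries

We have $m$ public and $n$ private samples, all i.i.d. from $P$. The loss is $l(w;z)$ with $w\in\mathbb R^d$, its gradient is $g(w;z)$, and $\mathcal L(w)=\mathbb E\,l(w;z)$. A point is *$\gamma$-stationary* if $\|\nabla\mathcal L(w)\|\le\gamma$.

For a function $\varphi$ of a sample, $P\varphi$ is its population mean and $S\varphi$ is its mean over a batch $S$. The map $\mathrm{clip}_r$ is the projection onto the ball of radius $r$. The letters $c,C$ denote small and large absolute constants, and $\tilde O$ hides polylogarithmic factors.

### 2.1 Differential privacy

Two private datasets are neighbors if they differ in one sample. A mechanism is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [6]. We require this for every fixed public dataset, and we take $\mu\le1$. We use two facts.

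* Suppose Gaussian mechanisms with sensitivities $s_i$ and noise scales $\sigma_i$ are chosen adaptively, and $\sum_i(s_i/\sigma_i)^2\le\mu^2$ on every run. Then the transcript is $\mu$-GDP [7].
* Under $\mu$-GDP, outputs on neighbors have $\chi^2$-divergence at most $e^{\mu^2}-1$. Moreover, $(\epsilon,\delta)$-DP holds with $\delta=\mathbb P(\mathcal N(0,1)>\epsilon/\mu-\mu/2)$ [6].

### 2.2 Differentially private optimization

**Definition 2.1.** An *admissible method* runs for $Q$ rounds. In round $r$ it announces a point $w_r$ and receives the gradients of all private samples at $w_r$. It may then draw new public samples and receive their gradients at $w_1,\dots,w_r$. These public samples are not queried in later rounds. The output is $w_Q$, and the sequence $(w_1,\dots,w_Q)$ must be $\mu$-GDP or $(\mu,\mu/d)$-DP.

Computation, memory and reuse of private samples are unrestricted. Public access follows the usual multi-point stochastic oracle [8]. The class contains DP-SGD, SPIDER and its private versions, the coupling of [1] with independent public batches, and our method.

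## 3 Combining public and private gradients by magnitude

Liu et al. give the public gradient a constant weight $\alpha$. We give each sample its own weight $\alpha(z)=(1-r/\|g\|)_+$, so that
$$g=\mathrm{clip}_r(g)+\alpha(z)\,g .$$
Private data estimate the mean of the first term, and public data estimate the mean of the second.

We need to reuse private samples without overfitting to them. The next lemma adapts the reweighting scheme of Gribelyuk et al. [9] to vector queries, second-moment bounds and GDP.

**Lemma 3.1 (reusable estimator).** Let $0<a\le\min\{1,r\}$ and $\zeta\in(0,1/2)$. There is a $\mu$-GDP mechanism that answers $I$ adaptively chosen queries $\varphi:z\mapsto\mathbb R^d$ with $\|\varphi\|\le r$, using
$$\tilde O\Big(\frac{r\sqrt{Id}}{a\mu}+\Big(I+\frac1{a^2}\Big)\Big(\frac1{a^2}+\frac r{a\mu}\Big)\Big)$$
samples. If every query satisfies $P\|\varphi\|^2\le4$, then with probability at least $1-\zeta$ every answer is within $a$ of $P\varphi$.

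**The algorithm.** We state it in the units $L=G=1$ of Section 4, where $H$ is the per-sample smoothness. Its parameters are a level $R\ge1$ and a period $2^J$.

Split the private data among estimators $\mathsf E_0,\dots,\mathsf E_J$ from Lemma 3.1, each with accuracy $\gamma/(8(J+1))$. Start at $w_0=0$. For $t=0,\dots,\lfloor4/\gamma^2\rfloor$, write $g_t=g(w_t;\cdot)$ and do the following.

1. If $2^J$ divides $t$, set
$$v_t=\mathsf E_J[\mathrm{clip}_{8R}(g_t)]+\mathsf{Pub}[g_t-\mathrm{clip}_{8R}(g_t)].$$
Here $\mathsf{Pub}$ is a median-of-means estimate from a new public batch.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$. With $r_j=H2^j\gamma$, set
$$v_t=v_{t-2^j}+\mathsf E_j[\mathrm{clip}_{r_j}(g_t-g_{t-2^j})].$$
3. If $\|v_t\|\le3\gamma/4$, or if this is the last step, return $w_t$. Otherwise set $w_{t+1}=w_t-\frac\gamma2v_t/\|v_t\|$.

## 4 Convergence of coupled training

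**Assumption 4.1 (smoothness).** The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$. Each $g(\cdot;z)$ is $H$-Lipschitz for some $H\in[L,\infty]$. The value $H=\infty$ imposes no per-sample condition.

**Assumption 4.2 (gradient noise).** For some $k\ge2$ and all $w$, we have $\mathbb E\,g(w;z)=\nabla\mathcal L(w)$ and $\mathbb E\|g(w;z)-\nabla\mathcal L(w)\|^k\le\xi^k$.

The hypotheses of [1] are the case $H=\infty$, $k=2$, together with symmetry of the noise.

### 4.1 Convergence analysis

Let $G=\xi+\sqrt{2L\Delta}$, $\kappa=G/\gamma\ge2$ and $R_{\max}=\kappa^{1/(k-1)}$. For $R\in[1,R_{\max}]$ define
$$K_R=\min\Big\{\frac{H\kappa}{LR},\ \kappa^2\Big\},\qquad M(R)=K_R\,\kappa^2R^{2-k},\qquad N(R)=\frac{\kappa R\sqrt{dK_R}}{\mu}.$$
Up to a constant, $K_R$ is the number of public batches. The function $M$ is nonincreasing and $N$ is increasing.

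**Theorem 4.3 (upper bound).** Grant Assumptions 4.1 and 4.2, and fix $R\in[1,R_{\max}]$. Let $2^J$ be the largest power of two not exceeding $\kappa^2/K_R$. Then the iterates of the algorithm are jointly $\mu$-GDP. With
$$m=\tilde O\big(M(R)\big),\qquad n=\tilde O\big(N(R)+\kappa^4/\mu\big),$$
the output is $\gamma$-stationary with probability at least $1-\zeta$. For $R=R_{\max}$ one may take $m=0$. The hidden factors are polylogarithmic in $\kappa d/(\mu\zeta)$.

The term $\kappa^4/\mu$ is at most $N(R)$ once $d\ge\kappa^5$. For the lower bounds we assume
$$L=\Delta=\xi=1,\qquad\gamma\le c,\qquad\log(\kappa Q)\le c\mu\sqrt d/\kappa.\tag{1}$$
In high dimension this allows exponentially many rounds.

**Theorem 4.4 (lower bound).** Assume (1), and fix $k\ge2$, $H\in[1,\infty]$ and $R\in[1,R_{\max}]$. Take any admissible method with
$$m\le cM(R)\quad\text{and}\quad n\le cN(R).$$
On some instance satisfying Assumptions 4.1 and 4.2, its output fails to be $\gamma$-stationary with probability at least $1/2$.

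So for $d\ge\kappa^5$, the curve $R\mapsto(M(R),N(R))$ is the boundary of the achievable sample sizes, up to logarithms.

### 4.2 Beyond public-only and private-only training

**Corollary 4.5 (bounded variance).** Let $k=2$, $H=1$ and $d\ge\kappa^5$, and assume (1) with $Q\ge5\kappa^2$. For $m\le c\kappa^3$, the number of private samples that is necessary and sufficient for admissible methods is
$$\tilde\Theta\Big(\frac{\sqrt d}{\mu}\min\Big\{\kappa^2,\ \frac{\kappa^3}{\sqrt m}\Big\}\Big).$$

*Proof.* Here $M(R)=\kappa^3/R$ and $N(R)=\kappa^{3/2}\sqrt{dR}/\mu$. Take $R=\min\{\kappa,A\kappa^3/m\}$, with $A$ polylogarithmic in Theorem 4.3 and $A=c$ in Theorem 4.4. ∎

For $m\ge C\kappa^3$, public data alone suffice [4]. Solving for $\gamma$ gives the last row of Table 1. Coupling beats both baselines exactly when $1/m\ll\rho\ll1/\sqrt m$. For example, at $\rho=m^{-2/3}$ both baselines give $m^{-1/3}$, while coupling gives $m^{-7/18}$.

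For $k>2$ there is a gain even without per-sample smoothness. With $H=\infty$ the curve is $M=\kappa^4R^{2-k}$, $N=\kappa^2R\sqrt d/\mu$. Its interior points need fewer public samples than public-only training and fewer private samples than private-only training.

The advantage over private-only training in Corollary 4.5 does not depend on Definition 2.1. This follows from a version of the usual heavy-tailed mean estimation bound.

**Proposition 4.6.** Let $k=2$, $H=L=\Delta=\xi=1$, $\gamma\le c$ and $\mu\sqrt d\ge C$. Suppose $m\le c\kappa^2$ and $n\le c\kappa^2\sqrt d/\mu$. Then every algorithm with a $\mu$-GDP output fails with probability at least $1/2$ on some instance, even with full access to the data.

### 4.3 The optimal rate under symmetric noise

**Theorem 4.7.** Let $H=\infty$ and $k=2$, and suppose $g(w;z)-\nabla\mathcal L(w)$ is symmetric for every $w$.

(a) An admissible method finds a $\gamma$-stationary point with probability at least $1-\zeta$ from $\tilde O(\kappa^4)$ public samples alone. Another does so from $\tilde O((\kappa^2\sqrt d+\kappa^4)/\mu)$ private samples alone.

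(b) Under (1), every admissible method with $m\le c\kappa^4$ and $n\le c\kappa^2\sqrt d/\mu$ fails with probability at least $1/2$ on some such instance.

For $d\ge\kappa^4$, the optimal rate under the hypotheses of [1] is therefore $\min\{m^{-1/4},\rho^{1/2}\}$, up to logarithms. No choice or schedule of mixing weights improves these exponents.

## 5 Related works

Lowy et al. [2] and Ullah et al. [3] prove the convex limitations mentioned in the introduction. Our lower bound follows them in splitting a fingerprinting statistic into public and private parts. Ganesh et al. [10] construct a particular non-convex task on which small excess loss needs both sources. Our result concerns worst-case stationarity over standard smoothness classes. Nasr et al. [11] center the clipping at a public gradient, and Gong and Li [12] use public gradients to guide private zeroth-order steps. To our knowledge, no earlier work obtains a stationarity rate polynomially better than both optimal baselines.

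Gradient differences come from SPIDER [4], and their dyadic arrangement under privacy comes from [13, 5]. For Lipschitz losses, Lowy, Ullman and Wright [14] improve the private rates when $d$ is small relative to $n$, using the exponential mechanism. The benefit of symmetric noise for clipping was observed in [15].

The idea behind Lemma 3.1 is to reweight a reused sample whenever a holdout detects bias, and to bound the number of corrections through privacy. It appears in [9], which obtains nearly optimal sample sizes for bounded scalar queries. We claim no novelty for that idea.

Our hard function borrows hidden chains, soft projection and smooth gates from [16, 8]. The privacy step is a fingerprinting argument [17], and the use of rare large samples follows [18]. Menart and Nikolov [19] also force an optimizer to learn many high-dimensional vectors through a private channel, in order to bound the running time of convex optimization.

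## 6 Discussion

Splitting gradients by magnitude lets each data source do the work that is expensive for the other. The resulting gain is polynomial, even with only a variance bound.

Three limits should be noted. First, Theorems 4.4 and 4.7(b) do not cover methods that hide their iterates or query a public sample in many rounds. Second, our bounds match only in high dimension and for $\xi^2\asymp L\Delta$, and we have not optimized the term $\kappa^4/\mu$. Third, the results are theoretical, and we report no experiments.

## Appendix A: Main proofs

### A.1 Proof of Lemma 3.1

Let $\delta=\big(a\mu\zeta/(4Id(1+r))\big)^{C}$ with $C$ large, and set
$$B=\sqrt{2\log\tfrac{48r}{a\delta}},\qquad h=\lceil\log_2\tfrac1\delta\rceil,\qquad\eta=\frac a{128B^2},\qquad U=\Big\lceil\frac{2^{13}B^2}{a^2}\Big\rceil .$$
Define $\chi$ by $\chi(0)=0$ and $\chi'(x)=\min\{2,(1+x)_+\}$. Then $\chi'$ is 1-Lipschitz and $\chi(x)\ge2x_+-\frac12$.

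**Mechanism.** Reserve $h$ main batches and use them one at a time. The current main batch $S$ carries a function $\lambda(z)$, initially zero, and weights $\omega=\chi'(\lambda)\in[0,2]$. On a query $\varphi$, repeat the following test.

* Draw $u\sim\mathcal N(0,\mathbf I_d)$. Let $\psi(z)$ be $\langle u,\varphi(z)\rangle$ clipped to $[-B\|\varphi(z)\|,B\|\varphi(z)\|]$.
* Take a new private batch $V$. Release $u$ and
$$e=S(\omega\psi)-V\psi+\mathcal N(0,\sigma_1^2),\qquad\sigma_1=a/(32B).$$
* If $|e|>a/8$, *update* $\lambda\leftarrow\lambda-\eta\,\mathrm{sign}(e)\,\psi$.

After $h$ consecutive tests without an update, answer
$$S(\omega\varphi)+\mathcal N(0,\sigma_2^2\mathbf I_d),\qquad\sigma_2=\frac a{2(\sqrt d+B)}.$$
After $U$ updates, retire $S$ and continue with the next main batch. If none remains, answer zero.

**Privacy and size.** Each main batch takes part in at most $h(I+U)$ tests and $I$ answers. The functions $\omega$ and $\psi$ are determined by the transcript, and $|\psi|\le Br$. Choose $|S|$ so that
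$$h(I+U)\Big(\frac{4Br}{|S|\sigma_1}\Big)^2+I\Big(\frac{4r}{|S|\sigma_2}\Big)^2\le\Big(\frac\mu{2B}\Big)^2 .$$
By Section 2.1, the transcript is then both $\mu$-GDP and $(\log2,\delta)$-DP with respect to $S$.

Each test batch enters one release. The size $|V|=\lceil CB^4(a^{-2}+r/(a\mu))\rceil$ makes that release $\mu$-GDP with respect to $V$. All batches are disjoint, so the mechanism is $\mu$-GDP. The total $h|S|+h^2(I+U)|V|$ is within the stated bound.

**Accuracy.** Let $b=S(\omega\varphi)-P\varphi$. Call a test *faulty* if $S(\omega\psi)-P\psi$ differs by more than $a/16$ from $e$ or from $\langle u,b\rangle$.

Given the past, the first deviation has probability at most $2\delta$. This follows from the Gaussian tail bound and Bernstein's inequality, since $P\psi^2\le4B^2$. For the second deviation, $\mathbb E_u|\psi(z)-\langle u,\varphi(z)\rangle|\le re^{-B^2/2}$ for every $z$. Markov's inequality bounds its probability by $48re^{-B^2/2}/a=\delta$.

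A non-faulty test without an update has $|\langle u,b\rangle|\le a/4$. If $\|b\|>a/2$, this inequality holds for $h$ independent directions with probability at most $2^{-h}\le\delta$. The answer noise exceeds $a/2$ in norm with probability at most $\delta$. By a union bound, with probability at least $1-\zeta/2$, all answers given from a main batch are accurate.

**Number of updates.** It remains to show that each main batch is retired with probability at most $1/2$, given the history before its first use. Then all $h$ are retired with probability at most $\delta\le\zeta/2$.

Let $F$ be a transcript-dependent function of $z$ with values in $[0,A]$. Exchanging one sample of $S$ with an independent copy and applying $(\log2,\delta)$-DP gives
$$\mathbb E\,SF\le2\,\mathbb E\,PF+\delta A,\qquad\mathbb E\,PF\le2\,\mathbb E\,SF+\delta A.\tag{2}$$

Consider the potential $\Psi=S\chi(\lambda)-P\lambda$, which starts at zero. An update changes it by at most
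$$-\eta\,\mathrm{sign}(e)\big(S(\omega\psi)-P\psi\big)+\tfrac12\eta^2S\psi^2 .$$
The first term is at most $-\eta a/16$ for a non-faulty test, and at most $3\eta Br$ always.

Let $X\le U$ be the number of updates. Apply (2) to the sum of $\psi^2$ over the updates, whose population mean is at most $4B^2X$. The expected number of faulty tests is at most $3\delta h(I+U)$. Since $4\eta^2B^2=\eta a/32$, the final potential satisfies
$$\mathbb E\Psi\le-\frac{\eta a}{32}\,\mathbb EX+12\delta\eta Br\,h(I+U)+\delta\eta^2B^2r^2U .$$
On the other hand, $\Psi\ge2S\lambda_+-P\lambda_+-\frac12$, so (2) gives $\mathbb E\Psi\ge-\frac12-\delta\eta BrU$.

The terms containing $\delta$ sum to at most $1/2$. Hence $\mathbb EX\le32/(\eta a)\le U/2$, and Markov's inequality gives $\mathbb P(X=U)\le1/2$. ∎

### A.2 Proof of Theorem 4.3

Rescale so that $L=G=1$. Then $\gamma=1/\kappa$ and $\Delta\le1/2$. On the sublevel set $\{\mathcal L\le\mathcal L(0)\}$, smoothness gives $\|\nabla\mathcal L\|\le\sqrt{2\Delta}$, and therefore
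$$\mathbb E\|g(w;z)\|^k\le1.\tag{3}$$

**Privacy.** Each private sample belongs to one estimator, and all queries are clipped. With the other data fixed, the rest of the algorithm is an adaptive analyst for that estimator. Lemma 3.1 gives $\mu$-GDP.

**Descent.** Suppose that
$$\|v_t-\nabla\mathcal L(w_t)\|\le\tfrac14\max\{\gamma,\|\nabla\mathcal L(w_t)\|\}.\tag{4}$$
If $\|v_t\|\le3\gamma/4$, then (4) forces $\|\nabla\mathcal L(w_t)\|\le\gamma$.

Otherwise $\langle\nabla\mathcal L(w_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\|v_t-\nabla\mathcal L(w_t)\|\ge\gamma/2$, whichever term attains the maximum in (4). The step then lowers $\mathcal L$ by at least $\gamma^2/4-\gamma^2/8=\gamma^2/8$. This can happen at most $4\kappa^2$ times. So it suffices to prove (4) at every step.

**Public estimates.** Median-of-means estimates the mean of a vector with second moment $s^2$ to accuracy $a$, with probability $1-\zeta'$, from $O((1+s^2/a^2)\log(1/\zeta'))$ samples [20].

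By (3), the residual $g_t-\mathrm{clip}_{8R}(g_t)$ has second moment at most $R^{2-k}$. Accuracy $\gamma/8$ therefore costs $\tilde O(\kappa^2R^{2-k})$ samples. Step 1 occurs $O(K_R)$ times, so $m=\tilde O(M(R))$ suffices.

If $R=R_{\max}$, the mean of the residual has norm at most $(8R)^{1-k}\le\gamma/8$. We then replace $\mathsf{Pub}$ by zero.

**Private estimates.** The estimator $\mathsf E_J$ receives $O(K_R)$ queries bounded by $8R$.

Levels $j<J$ exist only if $K_R=H\kappa/R$, and then $2^j\le\kappa R/H$. Level $j$ receives $I_j=O(\kappa^2/2^j)$ queries bounded by $r_j\le R$. Clipping does not alter them, because $\|w_t-w_{t-2^j}\|\le2^j\gamma/2$. Moreover,
$$r_j\sqrt{I_j}=O(H2^{j/2})=O(\sqrt{H\kappa R})=O(R\sqrt{K_R}).$$
On the sublevel set, (3) bounds the second moment of every query by 4. Since $R\le\kappa$, Lemma 3.1 needs $\tilde O(N(R)+\kappa^4/\mu)$ samples for each of the $J+1=O(\log\kappa)$ levels.

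**Conclusion.** For the analysis, replace by zero any query that violates its moment bound. In this modified run, all estimates are accurate with probability at least $1-\zeta$, by a union bound.

On that event we argue by induction on $t$. If $w_0,\dots,w_t$ lie in the sublevel set, then no query has been replaced. The vector $v_t$ is a sum of one public estimate and at most $J+1$ private estimates, whose targets telescope to $\nabla\mathcal L(w_t)$. Its error is at most $\gamma/4$. Hence (4) holds, and $w_{t+1}$ lies in the sublevel set. The modified run thus coincides with the real one, and the output is $\gamma$-stationary. ∎

### A.3 The hard instance

We first record a fact about clipping. If $\nu$ is symmetric and integrable and $y$ is fixed, then
$$\|\mathbb E\,\mathrm{clip}_r(y+\nu)-y\|\le\|y\|\;\mathbb P(\|\nu\|>r-\|y\|).\tag{5}$$
Indeed, the map $T(x)=x-\mathrm{clip}_r(x)$ is odd and 1-Lipschitz, and it vanishes on the ball. The left side of (5) equals $\|\mathbb E[T(y+\nu)-T(\nu)]\|$.

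**Data.** Fix an integer $1\le K\le cd$, and numbers $p\in(0,1]$ and $\beta\in(0,1/2]$. Let $D'=\lfloor d/(2K)\rfloor$ and $D=d-KD'\ge d/2$.

For $t=1,\dots,K$, independently draw a *key* $\theta_t\sim\mathcal N(0,\mathbf I_D/D)$ and a uniformly random unit *token* $e_t\in\mathbb R^{D'}$. Write $\hat\theta_t=\theta_t/\|\theta_t\|$. Call $\theta$ *good* if $\|\theta_t\|\in[1/2,2]$ for all $t$. By Chebyshev's inequality, this has probability at least $1-4K/D\ge0.9$.

Each sample has one bit $b\sim\mathrm{Bernoulli}(p)$ and independent vectors $\nu_t\sim\mathcal N(0,\mathbf I_D/D)$. Set
$$z_t=\beta\theta_t+\nu_t,\qquad Z_t=\frac b{p\beta}\,\mathrm{clip}_3(z_t).$$
In the *Gaussian variant* we instead take $p=1$ and $Z_t=z_t/\beta$. In both cases, for good $\theta$, we have $\mathbb EZ_t=c_t\hat\theta_t$ with $c_t\in[1/4,3]$. This follows from rotational symmetry and (5).

**Loss.** Write $w=(x_0,x_1,\dots,x_K)$ with $x_0\in\mathbb R^D$ and $x_t\in\mathbb R^{D'}$. Let $\varrho(x)=x/\sqrt{1+\|x\|^2}$. Let $\Gamma$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/4]$ and to 1 on $[3/4,\infty)$. Define
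$$u=\varrho(x_0),\qquad y_t=\langle u,\hat\theta_t\rangle,\qquad q_t=\langle\varrho(x_t),e_t\rangle,\qquad\Phi(q)=\int_0^q\Gamma(12s)\,ds,$$
$$S_t=\sum_{j<t}\big(1-\Gamma(4q_j)\big)^2,\qquad\pi_t=\Gamma(S_{t+1})-\Gamma(S_t).$$
For a large constant $C_0$, the loss is
$$f(w;Z)=\frac{\|w\|^2}{32}-C_0\sum_t\Phi(q_t)-\sum_t\pi_t\Big[\langle u,Z_t\rangle+\Gamma(4y_t)(1+q_t)\Big].$$
Let $F=\mathbb E_Zf$.

The weights $\pi_t$ select the first missing token. That token is revealed when $x_0$ aligns with its key. All keys share the block $x_0$, so each stage is an estimation problem in dimension at least $d/2$.

**Lemma A.1.** There is an absolute constant $C_1\ge1$ such that the following hold for good $\theta$.

1. $F$ is $C_1$-smooth, and $F(0)-\inf F\le C_1K$.
2. Each $f(\cdot;Z)$ is $C_1/(p\beta)$-smooth (this holds for every $\theta$), and $(\mathbb E\|\nabla f-\nabla F\|^k)^{1/k}\le C_1p^{1/k}/(p\beta)$. In the Gaussian variant, we have instead that the noise is symmetric with second moment at most $(C_1/\beta)^2$.
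3. If $q_t\le1/16$ for some $t$, then $\|\nabla F(w)\|\ge1/64$.

*Proof.* Differentiate along a unit-speed line whose speed in block $j$ is $h_j$. The function $o_j=1-\Gamma(4q_j)\in[0,1]$ satisfies $|\dot o_j|\le Ch_j$ and $|\ddot o_j|\le Ch_j^2$.

Let $t^*$ be the first index with $S_t\ge1$, or $K+1$ if there is none. Then $S_{t^*}\le2$. On $t\le t^*$, the sequences $S_t$, $\dot S_t$ and $\ddot S_t$ start at zero and have total variation $O(1)$. For $\dot S_t$ this uses Cauchy–Schwarz. The first two derivatives of $\Gamma(S_t)$ are
$$\Gamma'(S_t)\dot S_t\qquad\text{and}\qquad\Gamma''(S_t)\dot S_t^2+\Gamma'(S_t)\ddot S_t .$$
They vanish once $S_t\ge1$, so they too have total variation $O(1)$ in $t$. Hence
$$\sum_t\big(\pi_t+|\dot\pi_t|+|\ddot\pi_t|\big)=O(1).\tag{6}$$
The same argument gives $\sum_j|\partial\pi_j/\partial q_t|=O(1)$ for every $t$.

The sum $\sum_t\Phi(q_t)$ is separable over blocks and lies in $[0,K]$. Together with (6), this proves claim 1 and the smoothness part of claim 2.

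Next, (6) gives $\|\nabla f-\nabla F\|\le C\max_t\|Z_t-\mathbb EZ_t\|$. This is at most $C(3b/(p\beta)+3)$, which yields the moment bound. In the Gaussian variant the noise is linear in $\nu$, and $\mathbb E\max_t\|\nu_t\|^2\le1+\sqrt{2K/D}$. This completes claim 2.

For claim 3 we first show the following. If $e$ is a unit vector, $A\ge1/4$ and $y=\langle\varrho(x),e\rangle\le1/4$, then
$$v=\frac x{16}-A\,\nabla\langle\varrho(x),e\rangle\quad\text{satisfies}\quad\|v\|\ge\frac1{64}.\tag{7}$$
Put $s=(1+\|x\|^2)^{-1/2}$, so that $v=\varrho(x)/(16s)-As\,(e-y\varrho(x))$. Then
$$\langle v,e\rangle=\frac y{16s}-As(1-y^2).$$
This is at most $-1/64$ if $y\le-1/4$, and also if $|y|\le1/4$ and $As^2\ge1/16$. In the remaining case, $|y|\le1/4$ and $As^2<1/16$, so $s^2<1/4$. The component of $v$ orthogonal to $e$ then has norm
$$\Big(\frac1{16s}+Asy\Big)\sqrt{1-s^2-y^2}\ \ge\ \frac3{64s}\sqrt{\frac{11}{16}}\ \ge\ \frac1{64}.$$
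This proves (7).

Suppose that some $q_t\in(1/16,3/16)$. Then $\Phi'(q_t)=1$. The brackets in $F$ are bounded by 5, so $-\partial F/\partial q_t\ge C_0-O(1)\ge1$ for large $C_0$. Apply (7) to block $t$.

Otherwise every $o_j$ is 0 or 1. Let $t$ be the first index with $q_t\le1/16$. Then $\pi_t=1$, all other weights are zero, and all first derivatives of the weights vanish. If $y_t\ge3/16$, then $-\partial F/\partial q_t\ge1$, and we apply (7) to block $t$. If $y_t<3/16$, then $-\partial F/\partial y_t\ge c_t\ge1/4$, and we apply (7) to block 0. ∎

**Lemma A.2.** Suppose that
$$\log(2KQ)\le c\mu\sqrt{d/K},\qquad m\le\frac{cK}{p\beta^2},\qquad n\le\frac{c\sqrt{Kd}}{p\beta\mu}.$$
Then, in either variant, every admissible method has a good $\theta$ and tokens $e$ for which $\|\nabla F(w_Q)\|\ge1/64$ with probability at least $1/2$.

*Proof.* Probabilities in this proof include the draw of $\theta$ and $e$. Let $\mathcal S$ be the event that $\theta$ is good and $q_t(w_Q)>1/16$ for all $t$. By Lemma A.1 and averaging, it suffices to show that $\mathbb P(\mathcal S)<1/3$. Suppose otherwise.

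Let $\tau_t$ be the first round with $y_t(w_r)>1/16$, and let $\sigma_t$ be the first round with $q_t(w_r)>1/48$. Each is infinite if there is no such round. Let $\bar u_t=u(w_{\tau_t})$, with $\bar u_t=0$ if $\tau_t=\infty$. We index samples by $i$.

*Step 1: keys are found before tokens.* Let $\mathcal B$ be the event that $\sigma_t<\infty$ and $\sigma_t\le\tau_t$ for some $t$.

At a point with $q_t\le1/48$ and $y_t\le1/16$, replacing $e_t$ by zero changes no gradient. The run with this replacement therefore announces the same points through round $\min\{\sigma_t,\tau_t\}$. Its points are independent of $e_t$. The spherical cap bound gives
$$\mathbb P(\mathcal B)\le KQ\,e^{-D'/4608}\le\frac1{12K}.$$
On $\mathcal S\setminus\mathcal B$, every $\tau_t$ is finite and $\langle\bar u_t,\theta_t\rangle\ge1/32$. This event has probability at least $1/4$, and $\langle\bar u_t,\theta_t\rangle\ge0$ always. Thus
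$$\sum_t\mathbb E\langle\bar u_t,\theta_t\rangle\ge\frac K{128}.\tag{8}$$

*Step 2: the public contribution.* Call a public sample drawn in round $r$ *open* for $t$ if $\sigma_j\le r$ for all $j<t$. Call it *charged* to $t$ if, in addition, $r<\tau_t$.

If a sample is not open for $t$, then $\pi_t$ vanishes near $w_1,\dots,w_r$. Its gradients then do not involve its $Z_t$.

A sample charged to both $t$ and $t'>t$ has $\sigma_t\le r<\tau_t$, which implies $\mathcal B$. So the expected total number of charges is at most $m(1+K\,\mathbb P(\mathcal B))\le2m$.

Let $W_t=\sum_ib_i\nu_{i,t}$, summed over the samples charged to $t$. Given $\theta$ and $e$, whether a sample is charged is determined before it is seen. Hence $W_t$ is a martingale sum, and $\mathbb E\|W_t\|^2$ equals $p$ times the expected number of charges to $t$. By Cauchy–Schwarz,
$$\sum_t\mathbb E\|W_t\|\le\sqrt{2Kmp}.\tag{9}$$

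*Step 3: correlation with a key forces correlation with the noise.* Fix $t$, and consider the run in which the factor $\Gamma(4y_t)$ is replaced by zero. It agrees with the real run through the announcement of $w_{\tau_t}$.

In this run, let $A_r$ consist of the samples with $b_i=1$ that are either private, or public, open for $t$ and drawn before round $r$. Let $\mathcal F_r$ be generated by:

* the method's coins, all tokens and all bits $b_i$;
* all $\theta_j$ and $z_{i,j}$ with $j\ne t$;
* the vectors $z_{i,t}$ with $i\in A_r$.

Then $w_r$ is $\mathcal F_r$-measurable. Membership of $i$ in $A_r$ is decided from earlier observations, before $z_{i,t}$ is seen. The posterior of $\theta_t$ given $\mathcal F_r$ is therefore the conjugate Gaussian
$$\mathcal N\Big(\frac{\beta\sum_{i\in A_r}z_{i,t}}{1+\beta^2|A_r|},\ \frac{\mathbf I_D}{D(1+\beta^2|A_r|)}\Big).$$
It follows that, given $\mathcal F_r$,
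$$E_r:=\theta_t-\beta\sum_{i\in A_r}\nu_{i,t}\ \sim\ \mathcal N\big(0,\ (1+\beta^2|A_r|)\,\mathbf I_D/D\big).$$
Given the bits, each $\langle u(w_r),E_r\rangle$ is thus sub-Gaussian with variance proxy $(1+\beta^2\sum_ib_i)/D$. The maximal inequality and Jensen's inequality give
$$\mathbb E\max_r\,\langle u(w_r),E_r\rangle_+\ \le\ \varepsilon_0:=\sqrt{\frac{2\big(1+\beta^2p(n+m)\big)\log(Q+1)}D}.$$
Taking $r=\tau_t$ when it is finite, we obtain for the real run
$$\mathbb E\langle\bar u_t,\theta_t\rangle\le\varepsilon_0+\beta\,\mathbb E\|W_t\|+\beta\sum_{i\text{ private}}\mathbb E\,b_i\langle\bar u_t,\nu_{i,t}\rangle.\tag{10}$$

*Step 4: the private contribution.* Fix a private sample $i$ and condition on $b_i=1$. Let $X=\sum_t\langle\bar u_t,\nu_{i,t}\rangle$. Let $X'$ be the same statistic, with the same $\nu_i$, for the run in which sample $i$ is replaced by $Z=0$. That run is independent of $\nu_i$, so $\mathbb EX'=0$ and $\mathbb EX'^2\le K/D$.

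Given $\theta$, $e$ and the data, $X$ and $X'$ are the same function of the announced points of two neighboring runs.

* Under $\mu$-GDP, the $\chi^2$ bound and Cauchy–Schwarz give $\mathbb EX\le\sqrt{(e^{\mu^2}-1)K/D}$.
* Under $(\mu,\mu/d)$-DP, apply the privacy inequality to the positive and negative parts. Both are bounded by $\sum_t\|\nu_{i,t}\|$, whose mean is at most $K$. This gives $\mathbb EX\le\sinh(\mu)\,\mathbb E|X'|+2K\mu/d$.

In either case,
$$\mathbb EX\le4\mu\sqrt{K/D}.\tag{11}$$

*Conclusion.* Sum (10) over $t$, insert (8), (9) and (11), and divide by $K$:
$$\frac1{128}\le\varepsilon_0+\sqrt{\frac{2mp\beta^2}K}+\frac{4np\beta\mu}{\sqrt{KD}}.\tag{12}$$
The hypotheses give $1+\beta^2p(n+m)\le3\sqrt{Kd}/\mu$. So the right side of (12) is at most $\sqrt{12c}+\sqrt{2c}+6c$, a contradiction for small $c$. ∎

### A.4 Proof of Theorem 4.4

Let $\gamma_1=128C_1\gamma$. We may assume that $\gamma_1R^{k-1}\le1/2$. Indeed, lowering $R$ to $(2\gamma_1)^{-1/(k-1)}\ge1$ does not decrease $M(R)$, and it decreases $N(R)$ by at most a constant factor. Set
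$$p=R^{-k},\qquad\beta=\gamma_1R^{k-1},\qquad s=\max\{R/H,\gamma_1\},\qquad K=\Big\lfloor\frac1{\gamma_1s}\Big\rfloor,$$
and take $l(w;Z)=128\gamma s\,f(w/s;Z)$. Then $p\beta=\gamma_1/R$, $2\le K\le\kappa^2$ and $K\asymp K_R$.

By Lemma A.1, for good $\theta$:

* the initial gap is at most $\gamma_1sK\le1$;
* the population smoothness is at most $\gamma_1/s\le1$;
* the per-sample smoothness is at most $R/s\le H$;
* the $k$-th root of the $k$-th noise moment is at most $\gamma_1p^{1/k}/(p\beta)=1$.

So Assumptions 4.1 and 4.2 hold. Moreover,
$$\frac K{p\beta^2}=\frac{KR^{2-k}}{\gamma_1^2}\asymp M(R),\qquad\frac{\sqrt{Kd}}{p\beta\mu}=\frac{R\sqrt{Kd}}{\gamma_1\mu}\asymp N(R).$$
Condition (1) gives the remaining hypothesis of Lemma A.2. That lemma yields $\|\nabla\mathcal L(w_Q)\|\ge2\gamma$ with probability at least $1/2$. ∎

### A.5 Proof of Proposition 4.6

Use the data of Section A.3 with $K=1$, $D=d$, $\beta=1/2$ and $p=(48\gamma)^2$. Take
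$$l(w;Z)=\tfrac12\|w\|^2-8\gamma\langle w,Z_1\rangle .$$
For good $\theta$, the initial gap is at most 1, and the variance is at most $(8\gamma)^2\cdot36/p=1$.

A $\gamma$-stationary output $\hat w$ lies within $\gamma$ of $8\gamma c_1\hat\theta_1$, where $8c_1\ge2$. Its direction $u$ then satisfies $\langle u,\hat\theta_1\rangle\ge1/2$. Define $\bar u_1=u$ if $\langle u,\hat\theta_1\rangle>1/16$, and $\bar u_1=0$ otherwise. If success together with a good $\theta$ has probability at least $1/3$, then (8) holds.

The entire dataset depends on $\theta_1$ only through the vectors $z_{i,1}$ with $b_i=1$. So (9), (10) and (11) hold for an arbitrary algorithm, with $Q=1$ and every public sample charged. This gives (12), which the hypotheses contradict. ∎

### A.6 Proof of Theorem 4.7

(a) Rescale so that $L=G=1$, and keep step 3 of the algorithm. As in Section A.2, it suffices to produce estimates satisfying (4) on the sublevel set.

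With public data, apply median-of-means to $\tilde O(\kappa^2)$ new samples at each of the $O(\kappa^2)$ steps.

With private data, let $v_t$ be the answer of Lemma 3.1 to the query $\mathrm{clip}_4(g_t)$, with $a=\gamma/8$. This uses $\tilde O((\kappa^2\sqrt d+\kappa^4)/\mu)$ samples. By (5) and Chebyshev's inequality, the clipping bias is at most $\|\nabla\mathcal L(w_t)\|/9$. Since $1/8+1/9<1/4$, condition (4) holds.

(b) Use the Gaussian variant with the scaling of Section A.4, taking $\beta=s=\gamma_1$ and $K=\lfloor\gamma_1^{-2}\rfloor$. By Lemma A.1, the noise is symmetric, and the initial gap, population smoothness and variance are all at most 1. Here $K/\beta^2\asymp\kappa^4$ and $\sqrt{Kd}/(\beta\mu)\asymp\kappa^2\sqrt d/\mu$. Lemma A.2 completes the proof. ∎
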